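# A Short Convergence Proof for an Anchored Proximal Point Algorithm with Finitely Many Maximal Monotone Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tahernia, Moradi and Jafari proved that an anchored cyclic proximal point algorithm in a real Hilbert space converges strongly to the common zero, nearest to the anchor, of finitely many maximal monotone operators. Their assumptions are that a common zero exists, the anchor weights tend to zero and have divergent sum, the resolvent parameters and resolvent weights are bounded away from zero, and the errors are summable. We give a short proof under these assumptions. It uses one inequality and one choice of a maximizing index, with no case distinction and no auxiliary lemma on real sequences. Under the same conditions on the parameters and errors, we also show that a common zero exists if and only if the iterates converge weakly.

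*2010 Mathematics Subject Classification.* 47H05, 47J25, 47H09.

*Key words and phrases.* Maximal monotone operator, Proximal point algorithm, Halpern iteration, Resolvent, Strong convergence.

## 1. Introduction

Let $A_1,\dots,A_k$ be maximal monotone operators on a real Hilbert space $H$, and consider the problem

$$\text{find } x\in F:=A_1^{-1}(0)\cap\dots\cap A_k^{-1}(0). \tag{1.1}$$

For normal cone operators, this asks for a common point of $k$ closed convex sets. Applying the resolvents in turn need not give a strongly convergent sequence. A remedy going back to Halpern [5] is to move each iterate slightly towards a fixed anchor $u$. This leads to steps of the form

$$x\longmapsto \alpha_n u+\delta_n x+\gamma_nJ^{A_i}_{\beta_n}x,\qquad \alpha_n+\delta_n+\gamma_n=1, \tag{1.2}$$

where $J^A_\beta=(I+\beta A)^{-1}$. Suppose that $F\ne\emptyset$, that $\alpha_n\to0$ and $\sum\alpha_n=\infty$, and that $\beta_n$ and $\gamma_n$ are bounded away from zero. In 2012, Wang and Cui [11] proved strong convergence for one operator, and Boikanyo and Morosanu [4] for two. In 2019, Tahernia, Moradi and Jafari [10] treated $k$ operators in cyclic order.

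The proof in [10] follows the two-case method of Maingé [7], as do the proofs of related theorems in [1, 9]. If the distance to the expected limit eventually decreases, one applies a recursion lemma of the type given by Xu [12]. Otherwise, one repeats the asymptotic analysis along indices at which the distance increases. The lemmas of Saejung and Yotkaew [8] and of He and Yang [6] shorten such proofs by moving the two cases into a statement about real sequences. A more recent scalar lemma, proved by two arguments by contradiction, is used in finite dimensions in [2]. Another known device absorbs the residual into the forcing term of Xu's lemma and examines a subsequence realizing the upper limit of that term. It avoids Maingé's lemma, but still needs Xu's lemma and a preliminary boundedness argument.

In this paper we prove the theorem of [10] without any of these lemmas. We add $\varepsilon(\alpha_1+\dots+\alpha_n)$ to the squared distance and choose an index where the result is largest so far. Comparison with the preceding index gives the main estimate, and with it boundedness. Comparison with the index one cycle earlier makes all the residuals in that cycle small. These two comparisons suffice.

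The closest earlier idea is Maingé's: he also bounds the current distance by the distance at a selected index, and the cancellation giving (3.6) below is his when $\varepsilon=0$. Adding a small increasing term before maximizing is familiar from proofs of maximum principles. Our contribution is to combine these two ideas, and we have not seen this combination used for Halpern-type iterations. The one-step inequality (3.4) and the treatment of errors are standard.

## 2. Preliminaries

We write $\to$ for strong convergence, $\rightharpoonup$ for weak convergence, and $G(A)$ for the graph of $A:H\rightrightarrows H$. The operator $A$ is *monotone* if $\langle b-b',a-a'\rangle\ge0$ for all $(a,b),(a',b')\in G(A)$. It is *maximal monotone* if, in addition, it has no proper monotone extension. In that case

$$0\in Az\iff \langle b,a-z\rangle\ge0\ \text{ for all }(a,b)\in G(A). \tag{2.1}$$

In particular, $A^{-1}(0)$ is closed and convex.

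We use three textbook facts [3]. Every bounded sequence in $H$ has a weakly convergent subsequence. The resolvent $J^A_\beta$, $\beta>0$, of a maximal monotone operator is single-valued, defined on all of $H$, and nonexpansive. The projection $p=P_Fu$ onto a nonempty closed convex set $F$ satisfies $\langle u-p,z-p\rangle\le0$ for all $z\in F$.

We also need the following standard consequence of (2.1).

**Lemma 2.1.** *Let $A$ be maximal monotone. If $w_n\in Ay_n$, $y_n\rightharpoonup z$ and $w_n\to0$, then $0\in Az$.*

*Proof.* For $(a,b)\in G(A)$, let $n\to\infty$ in $\langle b-w_n,a-y_n\rangle\ge0$ and apply (2.1). $\square$

## 3. Main Results

We number the individual resolvent steps consecutively. Given $u,x_0\in H$ and indices $i_n\in\{1,\dots,k\}$, the algorithm is

$$x_n=\alpha_nu+\delta_nx_{n-1}+\gamma_nJ^{A_{i_n}}_{\beta_n}x_{n-1},\qquad n\ge1. \tag{3.1}$$

Its inexact version, with errors $e_n\in H$, is

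$$x_n=\alpha_nu+\delta_nx_{n-1}+\gamma_nJ^{A_{i_n}}_{\beta_n}x_{n-1}+e_n,\qquad n\ge1. \tag{3.2}$$

Throughout, $A_1,\dots,A_k$ are maximal monotone, $F$ is as in (1.1), and $\alpha_n>0$, $\delta_n\ge0$, $\alpha_n+\delta_n+\gamma_n=1$. We impose the following conditions:

(i) $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;

(ii) $\beta_n\ge\beta$ and $\gamma_n\ge\gamma$ for some constants $\beta,\gamma>0$;

(iii) for some integer $\ell\ge1$, any $\ell$ consecutive terms of $(i_n)$ include each of $1,\dots,k$.

To recover the algorithm of [10], write $n=kq+j-1$ with $1\le j\le k$, and put $i_n=j$ and

$$(\alpha_n,\delta_n,\gamma_n,\beta_n,e_n)=(\alpha_q^j,\delta_q^j,\gamma_q^j,\beta_q^j,e_q^j).$$

There it is assumed that $\alpha_q^j\to0$ for every $j$, that $\sum_q\alpha_q^j=\infty$ for at least one $j$, and that $\beta^j_q\ge\beta^j>0$ and $\gamma^j_q\ge\gamma^j>0$. Thus (i)–(iii) hold with $\beta=\min_j\beta^j$, $\gamma=\min_j\gamma^j$ and $\ell=k$, and the next theorem contains [10, Theorem 3.2].

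For both (3.1) and (3.2) we write

$$y_n=J^{A_{i_n}}_{\beta_n}x_{n-1},\qquad r_n=x_{n-1}-y_n,\qquad\text{so that}\qquad r_n/\beta_n\in A_{i_n}y_n. \tag{3.3}$$

**Theorem 3.1.** *Assume* (i)–(iii) *and $F\neq\emptyset$. Then the sequence generated by* (3.1) *converges strongly to $P_Fu$.*

*Proof.* Translate the origin to $P_Fu$. Then $0\in F$ and $\langle u,z\rangle\le0$ for $z\in F$, and we must show that $x_n\to0$.

Monotonicity and (3.3) give $\langle r_n,y_n\rangle\ge0$, that is, $\langle r_n,x_{n-1}\rangle\ge\|r_n\|^2$. Take squared norms in

$$x_n-\alpha_nu=(1-\alpha_n)x_{n-1}-\gamma_nr_n$$

and use $\gamma\le\gamma_n\le1-\alpha_n\le 1$ to obtain

$$\|x_n\|^2+\gamma^2\|r_n\|^2\le(1-\alpha_n)\|x_{n-1}\|^2+2\alpha_n\langle u,x_n\rangle. \tag{3.4}$$

Fix $\varepsilon>0$ and put

$$\varphi_n=\|x_n\|^2+\varepsilon(\alpha_1+\dots+\alpha_n).$$

Let $m=m(n)$ be an index at which $\varphi$ attains its maximum on $\{0,\dots,n\}$. Since $\varphi_n\to\infty$, we have $m\to\infty$ as $n\to\infty$, and we consider only $n$ so large that $m\ge\ell$. From $\varphi_n\le\varphi_m$ and $m\le n$,

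$$\|x_n\|\le\|x_m\|. \tag{3.5}$$

The inequality $\varphi_{m-1}\le\varphi_m$ says that $\|x_{m-1}\|^2\le\|x_m\|^2+\varepsilon\alpha_m$. Insert this into (3.4) at the index $m$, cancel $(1-\alpha_m)\|x_m\|^2$, and divide by $\alpha_m$:

$$\|x_m\|^2\le\varepsilon+2\langle u,x_m\rangle. \tag{3.6}$$

By (3.5) and (3.6), the whole sequence $(x_n)$ is bounded. Let $C=2\|u\|\sup_j\|x_j\|$.

Next, sum (3.4) over the $\ell$ indices $m-\ell<j\le m$. Since $\varphi_{m-\ell}\le\varphi_m$,

$$\gamma^2\sum_j\|r_j\|^2\le\varphi_{m-\ell}-\varphi_m+(C+\varepsilon)\sum_j\alpha_j\le(C+\varepsilon)\sum_j\alpha_j\longrightarrow0 .$$

Hence, uniformly over these $j$, we have $r_j\to0$ and $x_j-x_{j-1}=\alpha_j(u-x_{j-1})-\gamma_jr_j\to0$. Consequently $y_j-x_m\to0$ and $r_j/\beta_j\to0$. By (iii), each operator is used at one of these $j$. So (3.3) and Lemma 2.1 show that every weak cluster point of $(x_{m(n)})$ lies in $F$. Therefore $\limsup_n\langle u,x_{m(n)}\rangle\le0$, and (3.5) and (3.6) give

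$$\limsup_{n\to\infty}\|x_n\|^2\le\varepsilon.$$

As $\varepsilon>0$ was arbitrary, $x_n\to0$. $\square$

**Remark 3.2.** With $\varepsilon=0$, the index $m(n)$ could remain bounded, for example if $\|x_n\|$ is strictly decreasing. This is the situation that Maingé's method treats separately, by a recursion lemma. The added term forces $m(n)\to\infty$ in every case, at the cost of the $\varepsilon$ in (3.6).

Restarting the iteration gives the inexact theorem [10, Theorem 3.3].

**Theorem 3.3.** *Assume* (i)–(iii), *$F\ne\emptyset$ and $\sum_n\|e_n\|<\infty$. Then the sequence generated by* (3.2) *converges strongly to $P_Fu$.*

*Proof.* Fix $N$, and let $(v_n)_{n\ge N}$ follow the exact recursion (3.1) from $v_N=x_N$. Conditions (i)–(iii) survive a shift of the index, so $v_n\to P_Fu$ by Theorem 3.1. Each map (1.2) is nonexpansive, so $\|x_n-v_n\|\le\|x_{n-1}-v_{n-1}\|+\|e_n\|$ for $n>N$. Thus

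$$\limsup_{n\to\infty}\|x_n-P_Fu\|\le\sum_{j>N}\|e_j\|.$$

Let $N\to\infty$. $\square$

It remains to consider the criterion for $F$ to be nonempty. In [10, Theorem 3.4], this is deduced from weak convergence of the iterates under the additional conditions $\beta_n\to\infty$ and $\gamma_n\to1$. These conditions can be dropped.

**Theorem 3.4.** *Assume* (i)–(iii) *and $\sum_n\|e_n\|<\infty$, and let $(x_n)$ be generated by* (3.2). *Then $F\ne\emptyset$ if and only if $(x_n)$ converges weakly.*

*Proof.* If $F\neq\emptyset$, apply Theorem 3.3. Conversely, suppose that $(x_n)$ converges weakly, and translate the origin to its limit. Since $(x_n)$ is bounded,

$$x_n-(x_{n-1}-\gamma_nr_n)=\alpha_n(u-x_{n-1})+e_n\to0.$$

As $\gamma_n\geq\gamma$, it follows that $r_n\rightharpoonup0$ and $y_n\rightharpoonup0$. Taking squared norms and using $x_{n-1}=y_n+r_n$ and $\gamma_n\le1$, we also get

$$\|x_n\|^2\le\|x_{n-1}\|^2-2\gamma_n\langle r_n,y_n\rangle+o(1). \tag{3.7}$$

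For each $i$, choose $(a_i,b_i)\in G(A_i)$ as follows. If $0\in A_i0$, take $(0,0)$. Otherwise, use (2.1) to take a pair with $\langle b_i,a_i\rangle<0$. Put $c_i=-\langle b_i,a_i\rangle\ge0$. In both cases $\langle b_i,y_n-a_i\rangle\ge c_i/2$ for all large $n$. For such $n$ and $i=i_n$, monotonicity and (3.3) give

$$\langle r_n,y_n\rangle\ge\langle r_n,a_i\rangle+\beta_n\langle b_i,y_n-a_i\rangle\ge o(1)+\beta c_i/2 .$$

Substituting in (3.7) and summing over $\ell$ consecutive steps, we find by (iii) that

$$\|x_{n+\ell}\|^2\le\|x_n\|^2-\gamma\beta(c_1+\dots+c_k)+o(1).$$

Since $\|x_n\|^2\ge0$, every $c_i$ must vanish. Hence $0\in F$. $\square$

## 4. Conclusions

The strong convergence theorem of Tahernia, Moradi and Jafari follows, under its original hypotheses, from the inequality (3.4) and a running maximum of the penalized squared distance. The argument needs no recursion lemma, case distinction, separate boundedness induction, products of weights over cycles, or comparison of resolvents with different parameters. It applies unchanged to any order of the operators satisfying (iii). Since the choice of index uses only the squared distances and the anchor weights, it may also shorten other convergence proofs that currently rely on the two-case method.
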